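\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\w}{\omega}
\newcommand{\1}{\mathds 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Tor}{\mathbb T}
\newcommand{\T}{\mathcal T}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Di}{\mathcal D}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}

\title{\LARGE \bf Conditions for Global Convergence of Port-Hamiltonian\\ Optimal Frequency Regulation in Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the two price-based frequency controllers of Stegink, De Persis and van der Schaft far from equilibrium. The grid obeys the lossless swing equations with positive damping, and the costs are quadratic for the first controller and strongly convex for the second. The known local convergence theorems are extended in three ways. On every connected graph and for almost all susceptances, every trajectory converges to nominal frequency and maximal social welfare if the optimal injections are small. On radial networks the same holds for every load that meets the usual security constraint, and on meshed networks for every load that meets a cut condition, after tuning. What is tuned is the price unit and a possibly dense coupling matrix for the first controller, and the damping for the second. Finally, for small steady-state angles we give an explicit region of attraction on every network. On uniform complete graphs it extends to an energy proportional to the number of buses, and its limiting level is asymptotically sharp.
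\end{abstract}

\section{Introduction}

After a severe fault, some areas of a power grid may slip poles before the grid synchronizes again, or it may never synchronize. A real-time market keeps asking for the optimal power transfers during such an event, and these transfers feed energy into the slipping motion. It is therefore natural to ask when dynamic pricing restores the nominal frequency and the optimal dispatch from an arbitrary state.

Stegink, De Persis and van der Schaft \cite{source} wrote two pricing mechanisms in port-Hamiltonian form: an internal-model-based controller, related to \cite{trip}, and a primal-dual gradient controller. Their Theorems 1 and 2 give convergence to the optimum from an unspecified neighborhood of an equilibrium. Later work has added voltage dynamics and constraints \cite{unifying}, exponential rates \cite{expo}, and wider classes of costs \cite{simpson,jiang}. For sinusoidal power flows these results are still local. Decentralized integral control does converge globally, but in general to a dispatch that is not optimal \cite[Thm.~2]{leaky}.

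More is known when there is no market. Convergence of all trajectories of the swing equations at small injections was studied in \cite{asv}, and global conditions for droop-controlled microgrids are given in \cite{schiffer}. For the uniform all-to-all Kuramoto model, Ha and Ryoo \cite{haryoo} proved phase locking from all sufficiently coherent initial phases, with a coupling strength independent of the size; see \cite{cho} for small inertia.

In this paper we keep the closed loops of \cite{source} and change the Lyapunov function. The shifted Hamiltonian contains a term that is linear in the angles, so it is not bounded below. We replace that term by a periodic function, which we call a corrector. For nonlinearities that each depend on one angle this is the Bakaev--Guzh procedure \cite{leonov}, and its abstract form is a Lyapunov one-form \cite{farber}. We also use a cross term between force and momentum, as in \cite{expo}. The main task is to construct correctors for meshed networks, where the line flows cannot be recovered from the nodal mismatches.

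Our first contribution is a scalar test for global convergence of either closed loop. On every connected graph, with almost any susceptances and any given gains and damping, the test is passed at light load (Theorems \ref{thm:im} and \ref{thm:pd}).

The second contribution removes the restriction to light load on networks that satisfy a cut condition, at the cost of tuning (Theorems \ref{thm:tune} and \ref{thm:pd}). On a radial network the cut condition is exactly the security constraint of \cite{source}. The conclusion of the local theorem then becomes global for the same set of loads.

The third contribution is an explicit region of attraction for arbitrary susceptances and small steady-state angles (Theorem \ref{thm:region}). The bound on the angles depends on spectral gaps and parameter ratios, but not otherwise on the number $n$ of buses. On the complete graph with line weights $1/n$, the certified energy approaches $n/2-1/(2n)$ as the load decreases, whereas the shifted Hamiltonian cannot certify level $2$. Nonconvergent solutions exist at energies arbitrarily close to $n/2$. To our knowledge, these are the first results for the two closed loops that allow pole slips.

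Section \ref{sec:prel} introduces the model and constructs correctors. Sections \ref{sec:im} and \ref{sec:pd} treat the two controllers, and Section \ref{sec:region} the region of attraction. Examples follow in Section \ref{sec:ex}, and we close with open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Power network model}
The grid is a connected graph with $n\ge2$ buses and incidence matrix $D$. Line $k=(i,j)$ has weight $\gamma_k=\gamma_{ij}=V_iV_jB_{ij}>0$, and $\gamma_{ij}=0$ if there is no such line. As in \cite{source}, the lines are lossless and the voltages are constant. With $\Gamma=\diag(\gamma_k)$ and $\eta=D^T\delta$, the angles $\delta$ and frequency deviations $\w$ satisfy
\begin{equation}\label{eq:swing}
\begin{aligned}
\dot\delta&=\w,\\
M\dot\w&=-A\w-\nabla W(\delta)+u_g-u_d,\\
W(\delta)&=\textstyle\sum_k\gamma_k(1-\cos\eta_k).
\end{aligned}
\end{equation}
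The inertia $M$ and the damping $A$ are positive diagonal matrices, and $u_g,u_d$ are generation and demand. We regard $\delta$ as a point of the compact torus $\Tor=\R^n/(2\pi\mathbb Z^n+\R\1)$. Gradients of functions on $\Tor$ lie in $\1^\perp$.

We write $|f|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $x_+=\max(x,0)$. Further,
\[
|f|_N=(f^TNf)^{1/2},\qquad |f|_*=|f|_{A^{-1}},
\]
and $\chi(f)=|\1|_A|f|_*/\1^Tf$ whenever $\1^Tf>0$. We use the fact that a projection $\Pi\ne0,I$ of an inner product space has the same operator norm as $I-\Pi$ \cite{szyld}.

\subsection{Social welfare problem}
The welfare $U(u_d)-C(u_g)$ is to be maximized subject to $\1^Tu_g=\1^Tu_d$. Throughout, $C$ and $U$ have locally Lipschitz gradients, and
\[
C(u)-\tfrac12u^TQ_gu,\qquad -U(u)-\tfrac12u^TQ_du
\]
are convex for some symmetric positive definite $Q_g,Q_d$. The optimum $(\bar u_g,\bar u_d)$ is then unique, and $\nabla C(\bar u_g)=\nabla U(\bar u_d)=\lambda^*\1$ for a price $\lambda^*$. Define
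\begin{gather*}
K=Q_g^{-1}+Q_d^{-1},\qquad P=\bar u_g-\bar u_d\in\1^\perp,\\
F(\delta)=\nabla W(\delta)-P.
\end{gather*}
Thus $P$ is the optimal injection and $F$ is the nodal mismatch. The security constraint of \cite{source} asks for a zero $\bar\delta$ of $F$ with $|\bar\eta_k|<\pi/2$ on all lines.

\begin{mydef}
A closed-loop solution with prices $\lambda$ is \emph{convergent} if it exists for all $t\ge0$ and
\[
\w\to0,\quad F(\delta)\to0,\quad (u_g,u_d,\lambda)\to(\bar u_g,\bar u_d,\lambda^*\1).
\]
\end{mydef}

\subsection{Correctors}
\begin{mydef}
Let $N$ be positive semidefinite, and positive definite on $\1^\perp$. A $C^1$ function $G$ on an open set $\mathcal X\subset\Tor$ is a \emph{corrector of ratio $\varrho$} for $|\cdot|_N$ if
\[
|P-\nabla G(\delta)|_N\le\varrho\,|F(\delta)|_N\quad\text{on }\mathcal X.
\]
It is \emph{global} if $\mathcal X=\Tor$.
\end{mydef}

The choice $G=W$ has ratio one, and we need smaller ratios. Call $\Gamma$ \emph{regular} if all critical points of $W$ on $\Tor$ are nondegenerate.

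\begin{mylem}\label{lem:gen}
On every connected graph, almost every $\Gamma$ is regular. For regular $\Gamma$ and any $N$ there are $c_1,c_2>0$ such that every $P\in\1^\perp$ with $|P|_N<c_2$ admits a global corrector of ratio $c_1|P|_N/(c_2-|P|_N)$.
\end{mylem}
\begin{proof}
Partition the buses into at least two blocks and contract each block. Give every remaining line the weight $\pm\gamma_k$, with any choice of signs. By the matrix-tree theorem, a principal cofactor of the resulting Laplacian is a signed sum of distinct monomials in $\gamma$, one for each spanning tree. It is therefore a nonzero polynomial. Let $\mathcal O$ be the set of positive $\gamma$ at which none of these finitely many polynomials vanishes. This set is open and has full measure.

We claim that $(\delta,\gamma)\mapsto D\Gamma\sin\eta$ is a submersion from $\Tor\times\mathcal O$ to $\1^\perp$. Otherwise some nonzero $y\in\1^\perp$ annihilates its derivative at some point, that is,
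\[
(D^Ty)_k\sin\eta_k=0\ \ \forall k,\qquad D\Gamma\diag(\cos\eta)D^Ty=0.
\]
Partition the buses according to the value of $y$. By the first equation, $\cos\eta_k=\pm1$ on every line between different blocks. Summing the second equation over each block shows that a nonconstant vector lies in the kernel of one of the signed Laplacians. This contradicts $\gamma\in\mathcal O$.

By the parametric transversality theorem \cite[Ch.~2]{gp}, a regular value of a smooth family of maps is a regular value of almost every member. Hence $0$ is a regular value of $\nabla W$ for almost every $\gamma$.

Now let $\Gamma$ be regular. Then $W$ has finitely many critical points $\delta^j$. Take smooth cutoffs $\zeta_j$, supported in small disjoint balls around the $\delta^j$ and equal to one on smaller open balls. Since $\1^TP=0$, local lifts of $\delta-\delta^j$ define a function
\[
G(\delta)=\textstyle\sum_j\zeta_j(\delta)\,P^T(\delta-\delta^j)
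\]
on $\Tor$. On the smaller balls $\nabla G=P$. Outside them $|P-\nabla G|_N\le c_1|P|_N$ and $|\nabla W|_N\ge c_2>0$, with constants independent of $P$.
\end{proof}

The second construction is explicit and allows heavy loads. Let $\T$ be a spanning tree with incidence matrix $D_\T$. Removing $k$ from $\T$ splits the buses into two sides. Let $\gamma_k'$ be the total weight of the lines other than $k$ that join these sides. For $f\in\1^\perp$, let $[f]_k$ be the sum of the $f_i$ on the side of the positive end of $k$, so that $f=D_\T[f]$. We orient $\T$ so that $[P]_k\ge0$. The \emph{cut condition} is
\begin{equation}\label{eq:cut}
[P]_k+\gamma_k'<\gamma_k\qquad\text{for all }k\in\T.
\end{equation}
Under this condition, put
\begin{align*}
a_k(\theta)&=(\gamma_k\sin\theta-[P]_k-\gamma_k')_+,\quad I_k=\textstyle\int_0^{2\pi}a_k>0,\\
\varrho_\T&=\max_{k\in\T}\frac{\pi[P]_k}{I_k+\pi[P]_k}<1.
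\end{align*}

\begin{mylem}\label{lem:cut}
Let \eqref{eq:cut} hold and let $\Delta$ be any positive diagonal matrix. For $|\cdot|_N$ there is a global corrector of ratio
\[
\varrho_\T\operatorname{cond}(\Delta D_\T^TND_\T\Delta)^{1/2},
\]
where $\operatorname{cond}$ is the spectral condition number.
\end{mylem}
\begin{proof}
The functions $g_k(\theta)=[P]_k\big(\theta-\frac{2\pi}{I_k}\int_0^\theta a_k\big)$ are $2\pi$-periodic. For $G=\varrho_\T W+(1-\varrho_\T)\sum_{k\in\T}g_k(\eta_k)$ we have
\[
[P-\nabla G]_k=-\varrho_\T[F]_k+(1-\varrho_\T)\frac{2\pi[P]_k}{I_k}a_k(\eta_k).
\]
The last term lies between $0$ and $2\varrho_\T a_k(\eta_k)$. Also $[F]_k\ge\gamma_k\sin\eta_k-[P]_k-\gamma_k'$, so $[F]_k\ge a_k(\eta_k)$ wherever $a_k(\eta_k)>0$. Hence $|[P-\nabla G]_k|\le\varrho_\T|[F]_k|$ everywhere. It remains to note that $|f|_N^2/|\Delta^{-1}[f]|^2$ lies between the extreme eigenvalues of $\Delta D_\T^TND_\T\Delta$.
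\end{proof}

\begin{myrem}\label{rem:radial}
On a radial network $\gamma_k'=0$, so \eqref{eq:cut} is the security constraint. If $[P]_k>\gamma_k$ on some line, then $F$ has no zero and no solution is convergent. With $[P]_k=\gamma_k\sin\bar\eta_k$ and $0\le\bar\eta_k<\pi/2$ we recover the Bakaev--Guzh constant
\[
\varrho_\T=\max_k\frac{\pi\sin\bar\eta_k}{2(\cos\bar\eta_k+\bar\eta_k\sin\bar\eta_k)}\le\frac\pi2\max_k\frac{[P]_k}{\gamma_k}.
\]
\end{myrem}

\section{Internal-model-based controller}\label{sec:im}
Let $C(u)=\frac12u^TQ_gu+c^Tu$ and $U(u)=-\frac12u^TQ_du+b^Tu$. The first controller of \cite{source} is
\begin{equation}\label{eq:im}
\begin{gathered}
\dot\lambda=-L_c\lambda-K\w,\\
u_g=Q_g^{-1}(\lambda-c),\qquad u_d=Q_d^{-1}(b-\lambda).
\end{gathered}
\end{equation}
There $L_c$ is the Laplacian of a connected communication graph. We only use that it is symmetric and positive semidefinite with kernel $\R\1$, and we write $L_c^+$ for its pseudoinverse.

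Put $\mu=\lambda-\lambda^*\1$, so that $u_g-u_d=P+K\mu$. The controller has storage $S=\frac12|\mu|^2$ and dissipation $\Di=\mu^TL_c\mu$. For a reference angle $\delta^0$ define
\[
E_{\delta^0}=\tfrac12\w^TM\w+W(\delta-\delta^0)+S,
\]
and write $E=E_0$. Along the closed loop,
\begin{equation}\label{eq:balance}
\dot E=-|\w|_A^2-\Di+P^T\w.
\end{equation}
Up to a constant, the shifted Hamiltonian of \cite{source} is $E-P^T\delta$. Our test involves the constants
\begin{equation}\label{eq:const}
\begin{aligned}
\ell&=\|A^{-1/2}(D\Gamma D^T+\tfrac1nK\1\1^TK)A^{-1/2}\|,\\
q&=\|A^{-1/2}KL_c^+KA^{-1/2}\|,\qquad \chi_c=\chi(K\1),\\
\kappa&=\ell\max_i(M_i/A_i),\qquad \Lambda=\kappa+q/4.
\end{aligned}
\end{equation}

\subsection{Stability}
\begin{mythm}\label{thm:im}
Every solution of \eqref{eq:swing}, \eqref{eq:im} is convergent in each of the following cases.

(a) There is a global corrector of ratio $\varrho$ for $|\cdot|_*$, and
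\begin{equation}\label{eq:test}
s+\Lambda s^2<1,\qquad s:=\chi_c\varrho.
\end{equation}

(b) $\Gamma$ is regular and $|P|\le p_0$, where $p_0>0$ depends only on the network and on $M,A,K,L_c$.
\end{mythm}
\begin{proof}
Part (b) follows from (a) and Lemma \ref{lem:gen}, because the constants \eqref{eq:const} do not depend on $P$. In (a) we may increase $\varrho$ slightly, so assume $s>0$.

The mean price is not dissipated by $L_c$, and we treat it as part of the force. Let
\[
\xi=\tfrac1n\1^T\mu,\quad \hat F=F-\xi K\1,\quad r=K(\mu-\xi\1).
\]
Then
\begin{equation}\label{eq:split}
M\dot\w=-A\w-\hat F+r,\qquad |r|_*^2\le q\Di.
\end{equation}
Moreover $\frac{d}{dt}\hat F=(\nabla^2W+\frac1nK\1\1^TK)\w$, and $\nabla^2W$ lies between $\pm D\Gamma D^T$. Since $\1^TF=0$, we also have $F=(I-\Pi)\hat F$ for the projection $\Pi=K\1\1^T/\1^TK\1$, whose norm with respect to $|\cdot|_*$ is $\chi_c$. Therefore
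\begin{equation}\label{eq:F}
|\tfrac{d}{dt}\hat F|_*\le\ell|\w|_A,\qquad |F|_*\le\chi_c|\hat F|_*.
\end{equation}

Consider
\begin{equation}\label{eq:lyap}
\Ly=E-G+\beta\hat F^TA^{-1}M\w,\qquad \beta=\frac{s^2}{2-s}\le s^2.
\end{equation}
Write $x=|\w|_A$, $y=|\hat F|_*$ and $z=\sqrt\Di$. By \eqref{eq:balance}, \eqref{eq:split} and \eqref{eq:F},
\begin{align*}
\tfrac{d}{dt}(E-G)&\le-x^2-z^2+sxy,\\
\tfrac{d}{dt}(\hat F^TA^{-1}M\w)&\le\kappa x^2+xy-y^2+\sqrt q\,yz.
\end{align*}
Consequently
\begin{align*}
\dot\Ly\le{}&-(z-\tfrac12\beta\sqrt q\,y)^2\\
&-\big[(1-\beta\kappa)x^2-(s+\beta)xy+\beta(1-\tfrac14\beta q)y^2\big].
\end{align*}
The coefficients of $x^2$ and $y^2$ in the bracket are positive, because $\beta\Lambda<1$. Their product is at least $\beta(1-\beta\Lambda)$. Condition \eqref{eq:test} gives
\[
(s+\beta)^2=\frac{4\beta}{2-s}<4\beta\,\frac{2-s-\Lambda s^2}{2-s}=4\beta(1-\beta\Lambda).
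\]
So the bracket is positive definite, and for some $c_0>0$
\begin{equation}\label{eq:decay}
\dot\Ly\le-c_0\big(|\w|_A^2+|\hat F|_*^2+\Di\big).
\end{equation}

Next we bound the cross term. For any $\delta^0$, with $\eta^0=D^T\delta^0$,
\[
\hat F-F(\delta^0)=\begin{bmatrix}D\Gamma^{1/2}&\frac{K\1}{\sqrt n}\end{bmatrix}
\begin{bmatrix}\Gamma^{1/2}(\sin\eta-\sin\eta^0)\\-\sqrt n\,\xi\end{bmatrix}.
\]
We have $(\sin\theta-\sin\theta')^2\le2(1-\cos(\theta-\theta'))$ and $n\xi^2\le2S$. Hence $|\hat F-F(\delta^0)|_*^2\le2\ell\,(W(\delta-\delta^0)+S)$. Together with $|M\w|_*^2\le(\kappa/\ell)\,\w^TM\w$ this yields
\begin{equation}\label{eq:cross}
\beta\,|(\hat F-F(\delta^0))^TA^{-1}M\w|\le s^2\sqrt\Lambda\,E_{\delta^0}.
\end{equation}
Take $\delta^0=0$. Since $s^2\sqrt\Lambda<1$, the lower bound
\[
\Ly\ge(1-s^2\sqrt\Lambda)E-\beta|P|_*|M\w|_*-\max|G|
\]
shows that $\Ly$ has compact sublevel sets in $\Tor\times\R^{2n}$. By \eqref{eq:decay} and LaSalle's principle, every solution exists for all $t\ge0$ and approaches the set where $\w=0$, $\hat F=0$ and $\mu=\xi\1$. On this set $\1^T\hat F=0$ forces $\xi=0$, so $\mu=0$ and $F=0$.
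\end{proof}

\begin{myrem}
Light load can be traded for strong lines. Fix $P$ and replace a regular $\Gamma$ by $\nu\Gamma$. The corrector of Lemma \ref{lem:gen} then has ratio $O(1/\nu)$, while $\Lambda=O(\nu)$. So \eqref{eq:test} holds for large $\nu$.
\end{myrem}

\subsection{Tuning}
Condition \eqref{eq:test} is restrictive when the damping is weak, but the controller can compensate for this. Dividing $C$ and $U$ by $\nu>0$ changes the unit of price and leaves the optimal dispatch as it is. In \eqref{eq:im} it replaces $K$ by $\nu K$. With the unscaled $K$, put
\[
B=K^{-1}L_cK^{-1}.
\]
The kernel of $B$ is spanned by $K\1\notin\1^\perp$, so $|\cdot|_B$ is a norm on $\1^\perp$.

\begin{mythm}\label{thm:tune}
Suppose there is a global corrector of ratio $\varrho<1$ for $|\cdot|_B$. Then for all $M,A$ there is a $\nu_0$ such that, for $\nu\ge\nu_0$, every solution of the rescaled closed loop is convergent. Such a corrector exists in each of the following cases.

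(a) $\Gamma$ is regular and $|P|\le p_1$, where $p_1>0$ depends only on the network and on $B$, and not on $M$ or $A$.

(b) The cut condition \eqref{eq:cut} holds and $L_c=KY^TYK$, where $Y$ consists of the first $n-1$ rows of $[\,D_\T\ \ K\1\,]^{-1}$.
\end{mythm}
\begin{proof}
Case (a) follows from Lemma \ref{lem:gen}. In case (b), $L_c$ has kernel $\R\1$ and $D_\T^TBD_\T=I$, so Lemma \ref{lem:cut} gives the ratio $\varrho_\T<1$.

We turn to the first assertion. All implied constants are independent of the state and of $\nu\ge1$. Let $w=\nu K\mu$ and $e=\w+\nu^{-2}Bw$. Then $M\dot\w=w-A\w-F$ and $\dot w=-\nu^2K^2e$, whence
\[
M\ddot\w=-A\dot\w-\nu^2K^2e-\nabla^2W\w,\qquad \dot e=\dot\w-BK^2e.
\]
Define the state functions
\[
y=|w|_B/\nu=\sqrt\Di,\qquad z=(|\dot\w|^2+\nu^2|e|^2)^{1/2},
\]
and note that $|\w|=O((y+z)/\nu)$. Fix $\beta_1>0$ with $2\beta_1M\le A$ and let
\[
V=\tfrac12\dot\w^TM\dot\w+\tfrac12\nu^2|Ke|^2+\beta_1e^TM\dot\w.
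\]
For large $\nu$ we have $V\ge0$. Differentiating gives
\begin{align*}
\dot V={}&-\dot\w^T(A-\beta_1M)\dot\w-\beta_1\nu^2|Ke|^2-\nu^2|K^2e|_B^2\\
&+O\big(|\dot\w||e|+(|\dot\w|+|e|)|\w|\big)\\
\le{}&-c_3z^2+O((y+z)^2/\nu),
\end{align*}
with $c_3>0$ independent of $\nu$.

Let $\alpha=P-\nabla G$. Since $\alpha\in\1^\perp$, we have $|\alpha|=O(|\alpha|_B)$, and therefore
\[
\alpha^T\w=\alpha^Te-\nu^{-2}\alpha^TBw\le|\alpha|_B\,(y+O(z))/\nu.
\]
Also $|\alpha|_B\le\varrho|w-M\dot\w-A\w|_B\le\varrho\nu y+O(y+z)$. By \eqref{eq:balance}, for some $c_4$ independent of $\nu$,
\[
\tfrac{d}{dt}(E-G)\le-(1-\varrho)y^2+c_4yz+O((y+z)^2/\nu).
\]
Fix $c_5>c_4^2/(4c_3(1-\varrho))$. For large $\nu$, the derivative of $E-G+c_5V$ is bounded above by a negative definite form in $(y,z)$. This function has compact sublevel sets, since $V\ge0$. By LaSalle's principle every solution approaches the set $y=z=0$. There $\w=0$ and $F=w\in\ker B\cap\1^\perp=\{0\}$.
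\end{proof}

\section{Primal-dual gradient controller}\label{sec:pd}
We return to the general costs of Section \ref{sec:prel}. The second controller of \cite{source} is
\begin{equation}\label{eq:pd}
\begin{aligned}
\tau_g\dot u_g&=-\nabla C(u_g)+\lambda-\w,\\
\tau_d\dot u_d&=\nabla U(u_d)-\lambda+\w,\\
\tau_v\dot v&=-D_c^T\lambda,\\
\tau_\lambda\dot\lambda&=D_cv-u_g+u_d.
\end{aligned}
\end{equation}
Here $D_c$ is the incidence matrix of a connected communication graph, and $\tau=\diag(\tau_g,\tau_d,\tau_v,\tau_\lambda)$ is symmetric positive definite. Choose $\bar v$ with $D_c\bar v=P$, and let tildes denote deviations from $(\bar u_g,\bar u_d,\bar v,\lambda^*\1)$. For this controller we set $S=\frac12|(\tilde u_g,\tilde u_d,\tilde v,\tilde\lambda)|_\tau^2$ and
\begin{equation}\label{eq:const2}
\begin{gathered}
\ell=\|A^{-1/2}D\Gamma D^TA^{-1/2}\|,\\
q=\|A^{-1/2}KA^{-1/2}\|,\qquad\chi_c=1.
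\end{gathered}
\end{equation}
The definitions of $E_{\delta^0}$, $\kappa$ and $\Lambda$ are unchanged.

\subsection{Stability}
\begin{mythm}\label{thm:pd}
For any $D_c$ and $\tau$, every solution of \eqref{eq:swing}, \eqref{eq:pd} is convergent, and $D_cv\to P$, in each of the following cases.

(a) There is a global corrector for $|\cdot|_*$ whose ratio satisfies \eqref{eq:test} with the constants \eqref{eq:const2}.

(b) $\Gamma$ is regular and $|P|\le p_0$, where $p_0>0$ depends only on the network and on $M,A,K$.

(c) The cut condition \eqref{eq:cut} holds and $A_i=\nu^{1+\bar e-e_i}$ with $\nu$ sufficiently large. Here $e_i$ is the distance in $\T$ from bus $i$ to a fixed root, and $\bar e=\max_ie_i$.
\end{mythm}
\begin{proof}
Identity \eqref{eq:balance} holds with
\begin{align*}
\Di={}&\tilde u_g^T(\nabla C(u_g)-\lambda^*\1)-\tilde u_d^T(\nabla U(u_d)-\lambda^*\1)\\
\ge{}&|\tilde u_g|_{Q_g}^2+|\tilde u_d|_{Q_d}^2\ge|\tilde u_g-\tilde u_d|_{K^{-1}}^2.
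\end{align*}
Thus \eqref{eq:split} and \eqref{eq:F} hold with $\hat F=F$ and $r=\tilde u_g-\tilde u_d$. The derivations of \eqref{eq:decay} and \eqref{eq:cross} apply with the terms in $\xi$ deleted. In case (a), every solution is therefore bounded and approaches the largest invariant set on which $\w$, $F$, $\tilde u_g$ and $\tilde u_d$ vanish. On this set the first equation of \eqref{eq:pd} gives $\lambda=\lambda^*\1$, and then the last gives $D_cv=P$. Case (b) follows from Lemma \ref{lem:gen}.

For (c), let $Z=D_\T^TA^{-1}D_\T$. If $k=(i,j)$, then $Z_{kk}=A_i^{-1}+A_j^{-1}$. An off-diagonal entry $Z_{kl}$ vanishes unless $k$ and $l$ meet at a bus $i$, and then it equals $\pm A_i^{-1}$. One of these two lines leads to a child of $i$, so $Z_{kk}Z_{ll}\ge\nu A_i^{-2}$. With $\Delta=\diag(Z_{kk}^{-1/2})$ we obtain $\Delta Z\Delta\to I$ as $\nu\to\infty$. The ratio in Lemma \ref{lem:cut} thus tends to $\varrho_\T<1$. Since $A\ge\nu I$, we also have $\Lambda\to0$, and \eqref{eq:test} holds for large $\nu$.
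\end{proof}

\subsection*{Comparison of both controllers}
The test for the gradient controller involves neither the communication graph nor the time constants. The test for the internal-model-based controller depends on $L_c$ through $q$.

By Remark \ref{rem:radial}, both closed loops can be made globally convergent for every secure load on a radial network. This range of loads is the largest possible, apart from its boundary. The tunings have different costs. Theorem \ref{thm:tune}(b) accepts any inertia and damping, but its $L_c$ is in general dense and may have negative edge weights. Theorem \ref{thm:pd}(c) accepts any communication graph, but needs damping constants, or added droop gains, that grow geometrically towards the root.

\section{Region of attraction}\label{sec:region}
The thresholds obtained from Lemma \ref{lem:gen} are not explicit and may be very small in a large grid. We now allow any $\Gamma$ and give explicit bounds, for initial states below a certain energy.

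Let $d_i=\sum_j\gamma_{ij}$ and $d_\Sigma=\1^Td$. Let $\sigma\in(0,2]$ be the second smallest eigenvalue of $\diag(d)^{-1}D\Gamma D^T$. For $0\le\psi\le1$ define
\begin{gather*}
\Theta=\max_{i,j}\frac{\gamma_{ij}d_\Sigma}{d_id_j}\ge1,\qquad R_\psi=1-\frac{1-\psi}{\Theta},\\
h_\psi=\tfrac12\sigma d_\Sigma(1-R_\psi^2).
\end{gather*}

\begin{mythm}\label{thm:region}
Consider either closed loop, with its own $S$, $\chi_c$ and $\Lambda$. Suppose $F(\bar\delta)=0$ and $|\bar\eta_k|\le\epsilon$ for all $k$, where $0<2\epsilon<\psi\le\frac12$. Put
\[
s=\frac{\pi\epsilon\,\chi_c\,\chi(d)}{(\psi-2\epsilon)^2R_\psi},\qquad \iota=s^2\sqrt\Lambda+\frac{9\epsilon}{\sigma}.
\]
If $s+\Lambda s^2<1$ and $\iota<1$, then every solution that starts with
\[
E_{\bar\delta}<\frac{1-\iota}{1+\iota}\,h_\psi
\]
is convergent.

In particular, for each $\vartheta<1$ there is an $\epsilon_0>0$ such that $\epsilon\le\epsilon_0$ implies convergence from the whole set $E_{\bar\delta}\le\vartheta h_0$. The number $\epsilon_0$ depends only on $\vartheta$ and on upper bounds for $1/\sigma$, $\Lambda$, $\chi_c$ and $\chi(d)$.
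\end{mythm}
\begin{proof}
We measure the angles from the Kuramoto mean phase, as in \cite{haryoo}. Write $\tilde W=W(\delta-\bar\delta)$ and
\[
\textstyle\sum_jd_je^{\mathrm i(\delta_j-\bar\delta_j)}=d_\Sigma Re^{\mathrm i\phi},\qquad\theta_j=\delta_j-\bar\delta_j-\phi.
\]
Applying the variational characterization of $\sigma$ to the vector with entries $e^{\mathrm i(\delta_j-\bar\delta_j)}$ gives $\tilde W\ge\frac12\sigma d_\Sigma(1-R^2)$. Hence $R>R_\psi>0$ on $\mathcal X=\{\tilde W<h_\psi\}$, and the $\theta_j$ are smooth there modulo $2\pi$. Moreover,
\begin{equation}\label{eq:spread}
\textstyle\sum_jd_j(1-\cos\theta_j)=d_\Sigma(1-R)\le2\tilde W/\sigma.
\end{equation}

We first show that a bus cannot slip without meeting a definite mismatch. On $\mathcal X$,
\[
\textstyle\sum_j\gamma_{ij}\cos\theta_j\ge d_i-\Theta d_i(1-R)\ge\psi d_i.
\]
So the function $\theta\mapsto\sum_j\gamma_{ij}\sin(\theta-\theta_j)$ has modulus at least $\psi d_i$ on $\frac\pi2+\pi\mathbb Z$. It has Lipschitz constant $d_i$, and its value at $\theta_i$ differs from $F_i$ by at most $2\epsilon d_i$. With $\psi'=\psi-2\epsilon$ we obtain
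\begin{equation}\label{eq:barrier}
\begin{gathered}
|F_i|\ge d_i\,a(\theta_i),\\
a(\theta):=\big(\psi'-\operatorname{dist}(\theta,\tfrac\pi2+\pi\mathbb Z)\big)_+.
\end{gathered}
\end{equation}

Since $\int_0^\pi a=\psi'^2$, the function $g(\theta)=\theta-\frac{\pi}{\psi'^2}\int_0^\theta a$ is odd and $\pi$-periodic. Define $G=\sum_iP_ig(\theta_i)$ on $\mathcal X$. For any velocity $\w$ we have $\dot\theta=(I-\1\nabla\phi^T)\w$, where $\partial\phi/\partial\delta_j=d_j\cos\theta_j/(d_\Sigma R)$. The matrix $\1\nabla\phi^T$ is a projection, so
\[
|\dot\theta|_A\le|\1|_A|\nabla\phi|_*|\w|_A\le\chi(d)\,|\w|_A/R_\psi.
\]
Using $\1^TP=0$, $|P_i|\le\epsilon d_i$ and \eqref{eq:barrier}, we find
\[
(P-\nabla G)^T\w=\frac{\pi}{\psi'^2}\sum_iP_ia(\theta_i)\dot\theta_i\le\frac{s}{\chi_c}|F|_*|\w|_A.
\]
Thus $G$ is a corrector of ratio $s/\chi_c$ on $\mathcal X$. The function \eqref{eq:lyap} therefore satisfies \eqref{eq:decay} while $\delta\in\mathcal X$.

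It remains to keep $\delta$ in $\mathcal X$. We claim that
\[
|g(\theta)-\sin\theta|\le3(1-\cos\theta).
\]
On $[0,\frac\pi2]$ the function $g$ is concave and vanishes at both ends, so $0\le g(\theta)\le\theta$ there. Hence $|g|\le\frac\pi2$ everywhere. On $[0,\frac\pi3]$ we have $g(\theta)=\theta$ and $\theta-\sin\theta\le1-\cos\theta$. The left side of the claim is at most $1$ on $[\frac\pi3,\frac\pi2]$ and at most $1+\frac\pi2$ on $[\frac\pi2,\pi]$. By symmetry this proves the claim.

The addition formula for the sine now gives
\[
|\sin(\theta_i-\theta_j)-g(\theta_i)+g(\theta_j)|\le4(2-\cos\theta_i-\cos\theta_j).
\]
Because $P=D\Gamma\sin\bar\eta$, the quantity $W(\delta)-W(\bar\delta)-G$ is the sum over the lines $k=(i,j)$, with positive end $i$, of
\begin{multline*}
\gamma_k\cos\bar\eta_k\,\big(1-\cos(\theta_i-\theta_j)\big)\\
+\gamma_k\sin\bar\eta_k\,\big(\sin(\theta_i-\theta_j)-g(\theta_i)+g(\theta_j)\big).
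\end{multline*}
By \eqref{eq:spread} it differs from $\tilde W$ by at most $(\epsilon^2/2+8\epsilon/\sigma)\tilde W\le9\epsilon\tilde W/\sigma$. Combining this with \eqref{eq:cross} for $\delta^0=\bar\delta$ gives
\[
(1-\iota)E_{\bar\delta}\le\Ly-W(\bar\delta)\le(1+\iota)E_{\bar\delta}.
\]
While $\delta\in\mathcal X$ we thus have $E_{\bar\delta}(t)\le\frac{1+\iota}{1-\iota}E_{\bar\delta}(0)<h_\psi$. So the solution stays in a compact set on which $\delta\in\mathcal X$, and LaSalle's principle applies as in Theorems \ref{thm:im} and \ref{thm:pd}.

For the last assertion, note that $R_\psi\ge\psi$. Also $h_\psi\ge(1-\psi)h_0$, since $h_\psi$ is concave in $\psi$ and $h_1=0$. Choose $0<\psi<\min(\frac12,1-\vartheta)$, and then take $\epsilon_0$ small.
\end{proof}

\begin{myrem}
Suppose that $K$ is diagonal and that $M_i,A_i,K_{ii},d_i$ lie in a fixed compact subset of $(0,\infty)$. For the first controller, suppose also that $\|L_c^+\|$ is bounded. Then $\Lambda$, $\chi_c$ and $\chi(d)$ are bounded independently of $n$. One value of $\epsilon_0$ then serves all such networks with $\sigma$ bounded below.
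\end{myrem}

\section{Examples}\label{sec:ex}
Take four areas on a path, with $M=\Gamma=Q_d=I$, $A=2I$ and $Q_g=\diag(1,2,3,4)$, and use the gradient controller. Then $\Lambda=(3+\sqrt2)/4$, and Lemma \ref{lem:cut} gives $s=(1+\sqrt2)\varrho_\T$. If no optimal flow exceeds $0.15\gamma_k$, then $s<0.57$ by Remark \ref{rem:radial}. So \eqref{eq:test} holds, and all solutions are convergent without any tuning.

Next we compare Theorem \ref{thm:region} with the usual energy argument. Start from an equilibrium and turn bus $i$ alone through an angle $\theta$ with $P_i\theta\ge0$. The shifted Hamiltonian, normalized to vanish at the equilibrium, stays below $2d_i+P_i(\sin\theta-\theta)\le2d_i$. Its sublevel component is therefore unbounded from level $2\min_id_i$ onwards.

On an $r$-regular graph with weights $1/r$ that level is $2$, whereas $h_0=\sigma r(1-r/(2n))$. Theorem \ref{thm:region} is thus useful on well-connected networks. On the complete graph with weights $1/n$ we have $\sigma=\Theta=n/(n-1)$ and
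\[
h_0=\frac n2-\frac1{2n},\qquad\max W=\frac n2.
\]
Here the level $h_0$ cannot be raised by more than $1/(2n)$.

\begin{myprop}\label{prop:sharp}
Take the complete graph with $n\ge4$ and weights $1/n$, quadratic costs, and either controller. Fix all parameters other than $b$ and $c$. Then there are choices of $b,c$ with $P\to0$ and $\bar\eta\to0$ for which some solution has a constant nonzero $\w$, and its initial energy $E_{\bar\delta}$ tends to $n/2$.
\end{myprop}
\begin{proof}
Split the buses into two groups of at least two buses each. Space the initial angles of each group evenly around the circle, and let $\w$ be constant on each group. Along $\delta(t)=\delta(0)+t\w$ we have $\sum_je^{\mathrm i\delta_j}=0$, so $\nabla W=0$ and $W=n/2$.

For \eqref{eq:im}, choose such an $\w\ne0$ with $\1^TK\w=0$. Solve $L_c\mu=-K\w$, and add a multiple of $\1$ to $\mu$ so that $P:=A\w-K\mu$ lies in $\1^\perp$.

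For \eqref{eq:pd}, choose $\w\ne0$ with $\1^TA\w=0$, and choose $\xi$ so that $r=K(\xi\1-\w)$ lies in $\1^\perp$. Put $P:=A\w-r$, $\tilde\lambda=\xi\1$, $\tilde v=D_c^+r$, $\tilde u_g=Q_g^{-1}(\xi\1-\w)$ and $\tilde u_d=-Q_d^{-1}(\xi\1-\w)$.

In both cases $P$ is the optimal injection for $b=0$ and $c=-Q_gP$, and the closed-loop equations hold with constant controller states. These states and $P$ are linear in $\w$. As $\w$ is scaled to zero, $P\to0$ and $S\to0$. The inverse function theorem at $\delta=0$ provides zeros $\bar\delta\to0$ of $F$.
\end{proof}

The proposition also shows that the regularity of $\Gamma$ cannot simply be dropped from Theorems \ref{thm:im}(b) and \ref{thm:pd}(b).

\section{Conclusions and future research}
Replacing the linear term of the shifted Hamiltonian by a periodic corrector extends the port-Hamiltonian analysis of \cite{source} to trajectories that slip poles. Both closed loops converge globally at light load for almost all susceptances. After tuning they converge globally under the cut condition, which covers every secure load on a radial network. On well-connected networks with small steady-state angles, the region of attraction reaches far above the level certified by the shifted Hamiltonian.

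\subsection*{Future research}
By Proposition \ref{prop:sharp}, the security constraint alone does not imply global convergence on meshed networks. The exact set of admissible loads remains open, and our constants are conservative. We also do not know whether the matrix in Theorem \ref{thm:tune}(b) can be replaced by a sparse Laplacian. Line losses, voltage dynamics, and costs that are strictly but not strongly convex are not covered here.

\end{document}
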